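\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Fscr}{{\cal F}}
\newcommand{\Qscr}{{\cal Q}}
\newcommand{\Sscr}{{\cal S}}
\newcommand{\Tscr}{{\cal T}}
\newcommand{\Wscr}{{\cal W}}

\title{\LARGE\bf On the fastest convergence of Hessenberg schemes for the boundary trace of a 1D linear parabolic PIDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a 1D parabolic partial integro-differential equation (PIDE) with piecewise $C^1$ coefficients and a Volterra term. It starts from rest, is controlled at one end, and has a Neumann or Robin condition at the other. We ask how well an $n^{\rm th}$-order ODE, driven by the same input, can reproduce the trace at the uncontrolled end. The ODE must have the structure of the finite-difference scheme of Chatterjee and Natarajan: its state matrix is lower Hessenberg, the input enters the last equation, and the first state approximates the trace. Its entries are otherwise arbitrary. We prove that, for large $n$, the worst-case error on a finite time interval over the unit ball of $C^r$ is at least $\exp(-Cn^{2/3})$. If the eigenvalues stay within a fixed distance of the sector of half-angle $\kappa\pi\le\pi/2$ around the negative axis, the bound becomes $\exp(-Cn^{1/(2-\kappa)})$. We show that all these exponents are attained. In particular, without the integral term the optimal exponent for three-point schemes with positive off-diagonal entries is $1/2$.
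\end{abstract}

\section{Introduction}\label{sec1}

Controllers for distributed plants are often designed by early lumping, in which the plant is first replaced by an ordinary differential equation (ODE). For motion planning one wants this ODE to inherit a particular feature of boundary controlled 1D parabolic equations. The trace at the uncontrolled end is a flat output, meaning that it determines the state and the input through its time derivatives \cite{LMR}. Finite-difference approximations keep this feature, and it is exploited in \cite{ChNaTAC}. Since the order of the ODE governs the cost of the design, it is natural to ask how accurate such an approximation can be at a given order.

In \cite{ChNa}, Chatterjee and Natarajan discretized a parabolic partial integro-differential equation (PIDE) with discontinuous coefficients, using three-point differences and a Riemann sum. Their integral term is of Volterra type, so the state matrix is lower Hessenberg. The input enters only the last equation, and the first state is therefore a flat output. They proved that the semigroups of the scheme are analytic uniformly in the order $n$, and that the scheme converges. In particular the first state converges to the trace $u(0,\cdot)$ \cite[Cor.~4.2]{ChNa}. No rate is stated there.

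In this work we determine how far this last result can be improved by changing the grid, the weights, the quadrature rule, or any other entries of the scheme, while keeping its structure. The PIDE and the ODE start from rest and receive the same input. The condition at $x=0$ is not the Dirichlet one, for which the trace would vanish. The error is the largest deviation of the first state from $u(0,\cdot)$ on $[0,T]$, over smooth inputs that are flat at $t=0$ and lie in the unit ball of $C^r[0,T]$. We show that for large $n$ the least possible error lies between $\exp(-Cn^\gamma)$ and $\exp(-cn^\gamma)$, with $\gamma$ as follows.
\begin{center}
\begin{tabular}{l|c}
Eigenvalues of the scheme & $\gamma$\\ \hline
unrestricted & $2/3$\\
near the sector $|\arg(-s)|\le\kappa\pi\le\pi/2$ & $1/(2-\kappa)$\\
near the negative real axis & $1/2$
\end{tabular}
\end{center}
Here ``near'' means within a sufficiently large distance that does not depend on $n$. The scheme in \cite{ChNa} belongs to the last class. Uniform analyticity forces an exponent below $2/3$, and every exponent below $2/3$ is compatible with it. Exponential convergence is never possible. The obstruction comes from the flat output: it disappears if the trace may be read from a linear combination of all the states. We do not determine the best constants $c$ and $C$. The schemes that attain the exponents come from a fixed point argument, and we make no claim that their other states approximate nodal values.

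The closest earlier results concern other approximation classes. The optimal grids of Druskin, Knizhnerman and Ingerman \cite{DrKn}, \cite{InDrKn} make three-point schemes converge very fast at the end where the input acts. There the numerator of the transfer function is adjustable, as it is in general model reduction \cite{Op}. Our transfer functions are reciprocals of polynomials. On the positive real axis, reciprocals of polynomials approximate $1/\cosh\sqrt s$ and similar functions at a geometric rate \cite{MeVa}. Our lower bound shows that this rate does not carry over to the time domain. Approximation with restricted zeros is studied qualitatively in \cite{Ko}, and with rates for $e^{-x}$ in \cite{NeRe}. We have not found the above exponents in the literature, even for the heat equation.

The lower bound is proved by comparing the logarithmic derivatives of two characteristic functions. A small error makes them exponentially close on a disc. A harmonic measure estimate then keeps them comparable far along the positive axis, which requires a large degree. For the upper bound we discard the high eigenvalues of the PIDE and move some of the others so that many power sums are preserved. This is an equal-weight quadrature problem. We adapt two topological devices from that subject, the gradient flow of Bondarenko, Radchenko and Viazovska \cite{BRV} and the quantile construction of Kane \cite{Ka}. The exponent $1/2$ parallels Bernstein's theorem that equal-weight quadrature of degree $m$ on an interval needs of the order of $m^2$ nodes. The dependence on $\kappa$ enters through a variant of Szeg\H{o}'s Markov inequality at a corner \cite{Sz}.

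Section \ref{sec2} describes the PIDE and its transfer function. Section \ref{sec3} defines the schemes and contains the auxiliary results. The rates are proved in Section \ref{sec4}, and Section \ref{sec5} gives two examples.

\noindent{\bf Notations}. We fix $T>0$ and let $\Fscr$ be the Fr\'echet space of all $f\in C^\infty[0,T]$ with $f^{(k)}(0)=0$ for every $k\ge0$. For $\kappa\in[0,1/2]$ and $\omega\ge0$, $\Sscr(\kappa,\omega)$ is the set of points within distance $\omega$ of $\{-\tau e^{i\psi}:\tau\ge0,\ |\psi|\le\kappa\pi\}$. Powers and logarithms are principal, and $\log^\pm=\max(\pm\log,0)$. The positive constants $c$ and $C$ may change from line to line and depend only on the PIDE, $T$ and $\kappa$, while $C_r$ may also depend on $r$. We write $a\asymp b$ for $cb\le a\le Cb$. The threshold implicit in $n\gg1$ may depend on all fixed parameters, but not on the scheme. For Harnack's inequality, Green functions and the Bernstein--Walsh inequality we refer to \cite{Ra}.

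\section{The parabolic PIDE and its transfer function}\label{sec2}

The plant is the one in \cite{ChNa}, posed for $x\in[0,1]$ with $u(\cdot,0)=0$:
\begin{align}
&u_t=\theta u_{xx}+\sigma u_x+\lambda u+\Phi u,\label{eq:pide}\\
&\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\nonumber\\
&\alpha_1u_x(1,t)+\beta_1u(1,t)=f(t),\label{eq:bc}
\end{align}
where $\Phi w(x)=\int_0^x\varphi(x,\tilde x)w(\tilde x)\dd\tilde x$. The real functions $\theta,\sigma,\lambda$ are piecewise $C^1$ with finitely many pieces, $\inf\theta>0$, and $\varphi$ is a real $C^1$ kernel. Throughout, $\alpha_0\ne0$ and $(\alpha_1,\beta_1)\ne(0,0)$.

Let $U(\cdot,s)$ solve $\theta U''+\sigma U'+\lambda U+\Phi U=sU$ with $U(0)=1$ and $U'(0)=-\beta_0/\alpha_0$. This problem is equivalent to a Volterra integral equation, so $U$ is unique and entire in $s$. Define
$$\Delta(s)=\alpha_1U'(1,s)+\beta_1U(1,s),\qquad \ell=\int_0^1\theta^{-1/2}\dd x.$$
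The zeros of $\Delta$ are the eigenvalues of the PIDE. The next lemma collects standard facts about them.

\begin{lemma}\label{lm:Delta}
The function $\Delta$ has order $1/2$. There are $d\ne0$ and $\iota\in\{0,1\}$ such that, uniformly for $\re z\ge1$,
\begin{equation}\label{eq:asym}
\Delta(z^2)=d\,z^\iota e^{\ell z}\big(1+O(1/\re z)\big).
\end{equation}
Its zeros $\zeta_j$, ordered by modulus, satisfy $|\zeta_j|^{1/2}=\pi j/\ell+O(1)$. All but finitely many are negative and simple.
\end{lemma}

\begin{proof}
Let $\chi=\theta'/(2\theta)-\sigma/\theta$ and $\tau(x)=\int_0^x\theta^{-1/2}$. For $s=z^2$ with $\re z\ge0$ and $|z|\ge1$, put $b_\pm=e^{-z\tau}(U\pm\sqrt\theta\,U'/z)$. Then $b_\pm(0)=1+O(1/|z|)$, and on each smooth piece
\begin{align*}
b_+'&=\tfrac12\chi(b_+-b_-)+\epsilon,\\
b_-'&=-2z\theta^{-1/2}b_--\tfrac12\chi(b_+-b_-)-\epsilon,
\end{align*}
where $\epsilon=-e^{-z\tau}(\lambda U+\Phi U)/(z\sqrt\theta)$. As $\Phi$ is a Volterra operator, $|\epsilon(x)|\le C|z|^{-1}\sup_{[0,x]}(|b_+|+|b_-|)$. At a jump of $\theta$, $b_++b_-$ is continuous and $b_+-b_-$ is multiplied by a constant $k>0$. Gronwall's lemma gives $|b_\pm|\le C$, so the order of $\Delta$ is at most $1/2$.

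For $\re z\ge1$, on a piece starting at $x_0$, the second equation gives $|b_-(x)|\le Ce^{-c(x-x_0)\re z}+C/\re z$. So $b_-$ is $O(1/\re z)$ in $L^1(0,1)$ and at the right end of each piece. The first equation now shows that $b_+(1^-)$ equals $\exp(\frac12\int_0^1\chi)\prod\frac{1+k}{2}>0$, up to $O(1/\re z)$. This proves \eqref{eq:asym}, with $\iota=1$ exactly when $\alpha_1\ne0$.

If $\varphi=0$, the state operator $\cal A$ is self-adjoint for the weight $\theta^{-1}\exp\int_0^x\sigma/\theta$, and the zeros $-\xi_j^2$ of $\Delta$ are real and simple. For $s=-\xi^2$ with $\xi\ge1$, the Pr\"ufer angle given by $\cot\psi=\sqrt\theta\,U'/(\xi U)$ satisfies
$$\psi'=\xi\theta^{-1/2}-\chi\sin\psi\cos\psi+\lambda\sin^2\psi/(\xi\sqrt\theta),$$
and $\cot\psi$ is multiplied by $k$ at a jump. Hence $\psi(1)=\ell\xi+O(1)$ and $\partial_\xi\psi(1)=O(1)$. The angle prescribed by the condition at $x=1$ is bounded, as is its derivative in $\xi$. Sturm's oscillation theorem gives $\xi_j=\pi j/\ell+O(1)$ and $\xi_{j+1}-\xi_j\ge c$ for large $j$. So the spectral gaps of $\cal A$ tend to infinity.

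Now use the kernel $t\varphi$, $t\in[0,1]$. All zeros stay within distance $\|\Phi\|$ of the spectrum of $\cal A$, the norm being the weighted one. For large $j$ they never cross the circle of radius $\|\Phi\|+1$ around $-\xi_j^2$. By the argument principle this circle encloses exactly one zero, which is real by symmetry.
\end{proof}

Fix $\omega_0>\max(0,\sup_j\re\zeta_j)$ and put $\mu_j=\omega_0-\zeta_j$. Hadamard's theorem gives
\begin{equation}\label{eq:prod}
\Delta(\omega_0+s)=\Delta(\omega_0)\prod_j(1+s/\mu_j).
\end{equation}
From this, \eqref{eq:asym} and Cauchy's estimate,
\begin{equation}\label{eq:logder}
\frac{\Delta'(s)}{\Delta(s)}=\sum_j\frac1{s-\zeta_j}=\frac{\ell+o(1)}{2\sqrt s},
\end{equation}
where the last equality holds as $s\to\infty$ in $|\arg s|\le\pi/4$.

For $f\in\Fscr$, extended smoothly with compact support, the Laplace transform of $u$ is $U(\cdot,s)\hat f(s)/\Delta(s)$. Therefore $u(0,\cdot)=g*f$, where $\hat g=1/\Delta$. Since $1/\Delta$ is integrable on $\re s=\omega_0$, we have $|g(t)|\le Ce^{\omega_0t}$. Also $g\not\equiv0$ on $[0,T]$, because otherwise $1/\Delta(s)=O(e^{-Ts})$ as $s\to+\infty$, contrary to \eqref{eq:asym}.

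\section{Semi-discrete approximations}\label{sec3}

A \emph{scheme of order $n$} is a real ODE
\begin{equation}\label{eq:scheme}
\dot v(t)=Pv(t)+be_nf(t),\qquad v(0)=0,
\end{equation}
where $P$ is $n\times n$ with $P_{ij}=0$ for $j>i+1$, $b$ is a scalar and $e_n$ is the last coordinate vector. For an integer $r\ge0$ its error is
$$E_r=\sup\big\{\|u(0,\cdot)-v_1\|_{C[0,T]}:f\in\Fscr,\ \|f\|_{C^r[0,T]}\le1\big\}.$$
The scheme is \emph{unreduced} if $b$ and all the $P_{j,j+1}$ are nonzero. Otherwise $v_1\equiv0$. For an unreduced scheme, solving the rows in turn shows that $\hat v_j/\hat v_1$ is a polynomial of degree $j-1$, and
\begin{equation}\label{eq:p}
\hat v_1=\hat f/p,\qquad p(s)=\frac{\det(sI-P)}{b\prod_jP_{j,j+1}}.
\end{equation}

\begin{lemma}\label{lm:real}
Every real polynomial $p$ of degree $n$ arises in \eqref{eq:p}. If its zeros are simple, $P$ can be chosen normal. If they are also real, $P$ can be chosen symmetric and tridiagonal with positive off-diagonal entries.
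\end{lemma}

\begin{proof}
The companion matrix proves the first claim. If the zeros are simple, take a real normal matrix having them as eigenvalues. It has a cyclic vector, and orthonormalizing the Krylov sequence makes it upper Hessenberg with positive subdiagonal. Let $P$ be the transpose, and choose $b$ to match the leading coefficient. For real zeros $P$ is symmetric, hence tridiagonal.
\end{proof}

The sets $\Sscr(\kappa,\omega)$ correspond to the uniform analyticity in \cite[Prop.~3.2]{ChNa}. Suppose that $\|Pe^{Pt}\|\le M/t$ on $(0,T]$ with $M\ge1/e$, and let $\zeta$ be an eigenvalue. If $\re\zeta\le-1/T$, then $t=1/|\re\zeta|$ gives $|\zeta|\le eM|\re\zeta|$. Otherwise $t=T$ gives $|\zeta|\le eM/T$. So the spectrum lies in $\Sscr(\kappa,eM/T)$, where $\cos\kappa\pi=1/(eM)$ and thus $\kappa<1/2$. Conversely, $\re\zeta\le2\omega-|\zeta|\cos\kappa\pi$ on $\Sscr(\kappa,\omega)$. Hence, for $\kappa<1/2$, a normal $P$ with spectrum in this set satisfies
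\begin{equation}\label{eq:analytic}
\|P^ke^{Pt}\|\le\frac{e^{2\omega t}\,k!}{(t\cos\kappa\pi)^k}\qquad(t>0,\ k\ge0).
\end{equation}

The next lemma turns a small error on $[0,T]$ into information about $p$. It assumes no stability.

\begin{lemma}\label{lm:freq}
There is a $C_0$, depending only on the PIDE and $T$, with the following property. Fix $r$, $C_*\ge C_0$ and $\gamma\in[1/2,2/3]$, and let
$$K=C_*n^\gamma,\qquad s_0=K^2/(16\ell^2).$$
If $n\gg1$ and a scheme of order $n$ has $E_r\le e^{-K}$, then it is unreduced and
\begin{equation}\label{eq:close}
|p(s)/\Delta(s)-1|\le e^{-K/2}\quad\text{for }|s-s_0|\le s_0/2.
\end{equation}
Moreover, every zero $\zeta$ of $p$ with $|\zeta|\le n^4$ satisfies $\re\zeta\le Cn\log n$.
\end{lemma}

\begin{proof}
If $v_1\equiv0$, then $E_r$ is a positive number independent of $n$. So the scheme is unreduced. Let $Y$ be the response $v_1$ to $f_0(t)=t^{r+1}/(r+1)!$. Since $f_0$ is a $C^r$ limit of elements of $\Fscr$, we have $|Y-g*f_0|\le C_re^{-K}$ on $[0,T]$. Define the entire function
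$$H(s)=s^{r+2}\int_0^Te^{-st}Y(t)\dd t.$$
For $\re s\ge n$ we get $|H-1/\Delta|\le C_r|s|^{r+2}(e^{-K}+e^{-Tn})$. If also $|s|\le3s_0/2$, then \eqref{eq:asym} and $K=o(n)$ give
\begin{equation}\label{eq:DH}
|\Delta(s)|\le e^{K/3},\qquad|\Delta(s)H(s)-1|\le e^{-3K/5}.
\end{equation}

The function $Y$ solves the homogeneous ODE with characteristic polynomial $s^{r+2}p(s)$, and $\hat Y=1/(s^{r+2}p)$. Its translate $Y(\cdot+T)$ solves the same ODE, so its transform is $Q/(s^{r+2}p)$ for a polynomial $Q$ of degree at most $n+r+1\le2n$. Hence
$$p(s)H(s)=1-e^{-sT}Q(s)$$
for all $s$. Let $M=\max_{|s|=n}|p(s)|$. On $|s|=n$ we have $|H|\le C^n$ for $n\gg1$, and so $|Q|\le C^n(1+M)$. The maximum principle for $Q(s)/s^{2n}$ yields, for $|s|\ge n$,
\begin{equation}\label{eq:pH}
|pH-1|\le(1+M)\,e^{-T\re s}\,(C_1|s|/n)^{2n},
\end{equation}
where $C_1$ is independent of $r$ and $C_*$.

To bound $M$, choose $L_1\ge1$ with $e^{-TL_1}(2C_1L_1)^2\le1/22$. Take $C_0$ so large that $s_0\ge2L_1n$. On the interval $[L_1n,2L_1n]$, \eqref{eq:DH} gives $|H|\ge2^{-n/2}$, and \eqref{eq:pH} gives $|pH|\le1+22^{-n}(1+M)$. The affine map of this interval onto $[-1,1]$ sends the circle $|s|=n$ into the disc of radius $5$. As $5+\sqrt{26}<11$, the Bernstein--Walsh inequality gives
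$$M\le11^n2^{n/2}\big(1+22^{-n}(1+M)\big).$$
Thus $M\le C^n$, and \eqref{eq:pH} becomes
\begin{equation}\label{eq:pH2}
|pH-1|\le e^{-T\re s}(C|s|/n)^{2n}\qquad(|s|\ge n).
\end{equation}
At a zero of $p$ the left side equals $1$, which proves the last claim. If $C_0$ is large, then so is $s_0/n$, and the right side is at most $e^{-Ts_0/4}$ for $|s-s_0|\le s_0/2$. With \eqref{eq:DH} this gives \eqref{eq:close}.
\end{proof}

The rest of this section prepares the upper bound. Given an integer $m\gg1$, let $\delta$ be the power of $2$ with
$$\delta\le m^{-(2-2\kappa)}<2\delta,$$
and let $\Tscr=\{1,\frac12,\frac14,\dots,\delta\}$. For $\kappa>0$, let $D_\kappa$ be the union of the open discs with centre $t$ and radius $t\sin\kappa\pi$, for $0<t\le1$. It is convex and contained in $\{|w-1|<1,\ |\arg w|<\kappa\pi\}$. Let $\Gamma$ be the upper half of its boundary. It consists of the segment from $0$ to $e^{i\kappa\pi}\cos\kappa\pi$, which is absent if $\kappa=1/2$, and an arc of the circle $|w-1|=\sin\kappa\pi$.

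\begin{lemma}\label{lm:markov}
Let $0<\kappa\le1/2$ and let $q$ be a polynomial of degree at most $m$. Let $G$ be positive and harmonic in $D_\kappa$ and continuous on its closure, with $|\re q|\le G$. Then
\begin{align}
&|q'(w)|\le CG(\delta)/\delta\qquad\text{for }|w|\le\delta,\label{eq:markov}\\
&\int_\Gamma|q'(w)|\,|{\rm d}w|\le Cm\sum_{t\in\Tscr}G(t).\label{eq:bern}
\end{align}
\end{lemma}

\begin{proof}
The distance $d(w)$ to $\partial D_\kappa$ is concave on $D_\kappa$, and $d(t)\ge t\sin\kappa\pi$ for $t\in(0,1]$. The Poisson formula on discs shows that $|\nabla G|$ and $|q'|$ are at most $2G/d$.

Let $V=\delta+\frac12\overline{D_\kappa}$ and $w\in V$. Concavity gives $d(w)\ge\frac12d(2\delta)\ge c\delta$. Join $\delta$ to $\min(|w|,1)$ along the real axis and then go straight to $w$. By concavity again, the integral of $1/d$ along this path is at most $C\log(2|w|/\delta)$. Hence, for an integer $k$ depending only on $\kappa$,
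$$|q'(w)|\le C(|w|/\delta)^kG(\delta)/\delta\qquad(w\in V).$$
The point $2\delta$ lies in $V$ at distance at least $c\delta$ from $\partial V$, so $|w-2\delta|\ge c|w|$ on $\partial V$. Thus $q'(w)\delta^k(w-2\delta)^{-k}$ is holomorphic outside $V$, is $O(|w|^m)$ at infinity, and is bounded by $CG(\delta)/\delta$ on $\partial V$. Outside $V$ it is therefore bounded by $Ce^{mg_V(w)}G(\delta)/\delta$, where $g_V$ is the Green function with pole at infinity. The set $V$ is a translate of a fixed set. It is a disc if $\kappa=1/2$, and otherwise it coincides near $\delta$ with a sector of exterior angle $(2-2\kappa)\pi$. So $g_V(w)\le C|w-\delta|^{1/(2-2\kappa)}$, which is at most $C/m$ for $|w|\le\delta$. This proves \eqref{eq:markov}.

For \eqref{eq:bern} we use the classical Fej\'er kernel proof of Bernstein's inequality. If $Q$ has degree at most $m$ and $F_m(\psi)=\sum_{|j|<m}(1-|j|/m)e^{ij\psi}$, then
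$$Q'(1)=\frac m\pi\int_{-\pi}^\pi\re Q(e^{i\psi})\,e^{-im\psi}F_m(\psi)\dd\psi.$$
The kernel $F_m$ is nonnegative and at most $C$ times the Poisson kernel at radius $1-1/m$. Applying this on the discs that form $D_\kappa$, we get for $|z|=\sin\kappa\pi$ and $0<\tau\le1$
\begin{equation}\label{eq:fejer}
|q'(\tau+\tau z)|\le\frac{Cm}\tau\,G\big(\tau+(1-1/m)\tau z\big).
\end{equation}
Taking $\tau=1$ and using the mean value property, we see that the arc contributes at most $CmG(1)$ to \eqref{eq:bern}.

If $\kappa<1/2$, the segment consists of the points $\tau+\tau z$ with $z=ie^{i\kappa\pi}\sin\kappa\pi$. Its part with $\tau\le\delta$ contributes at most $CG(\delta)$, by \eqref{eq:markov}. Put $z_m=1+(1-1/m)z$. By \eqref{eq:fejer} it remains to show that
\begin{equation}\label{eq:ray}
\int_{t/2}^tG(\tau z_m)\dd\tau\le CtG(t)\qquad(t\in\Tscr).
\end{equation}
Write $\arg z_m=\kappa'\pi$. Then $\kappa'<\kappa$ tends to $\kappa$ as $m\to\infty$, and $|z_m|=\cos\kappa\pi/\cos((\kappa-\kappa')\pi)\le\cos\kappa'\pi$. So $\tau z_m$ lies on the straight side of $D_{\kappa'}\subset D_\kappa$. It is touched there by an inscribed disc with centre $t'\in[t/4,t]$. Comparing Green functions with this disc shows that the Poisson kernel of $D_{\kappa'}$ at $\tau z_m$, with pole $t'$, is at least $1/(2\pi t')$. By Harnack's inequality it is at least $c/t$ when the pole is $t$. The Poisson formula for $G(t)$ now gives \eqref{eq:ray}.
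\end{proof}

For a constant $L\ge1$, put $J=Lm$ and $\rho=(\pi J/\ell)^2$, and let
$$\Wscr=\{\rho/\mu_j:|\mu_j|\ge\rho\}.$$
For $m\gg1$, Lemma \ref{lm:Delta} shows that $\Wscr\subset(0,1]$ and that, uniformly for $0<t<t'\le1$,
\begin{align}
&\#\big(\Wscr\cap(t,t']\big)=J\big(t^{-1/2}-t'^{-1/2}\big)+O(1),\label{eq:count}\\
&\textstyle\sum_{w\in\Wscr,\,w\le t}w\le CJ\sqrt t.\label{eq:tail}
\end{align}
We now replace the infinite set $\Wscr$ by a finite one.

\begin{proposition}\label{pr:moments}
Let $0\le\kappa\le1/2$. For a suitable $L$ and all $m\gg1$ there is a multiset $X\subset\{0<|w|\le2,\ |\arg w|\le\kappa\pi\}$, invariant under conjugation and with at most $Cm^{2-\kappa}$ elements, such that
\begin{align}
&\sum_{w\in X}w^k=\sum_{w\in\Wscr}w^k&&(1\le k\le m),\label{eq:mom}\\
&\prod_{w\in X}|1+iyw|\ge1&&(y\text{ real},\ |y|\ge1/4).\label{eq:nores}
\end{align}
\end{proposition}

\begin{proof}
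We will fix small constants $\eta,\varepsilon$ and a large constant $L$. Until they are fixed, $c$ and $C$ do not depend on them. Let $\Wscr_2=\Wscr\cap(0,\varepsilon\delta]$. We discard $\Wscr_2$, move a subset $\Wscr_1$ of the other points, and keep the remaining set $\Wscr_0$. By \eqref{eq:count} this leaves at most $J(\varepsilon\delta)^{-1/2}+C$ points, which is of order $m^{2-\kappa}$.

Let $\Qscr$ be the space of real polynomials of degree at most $m$ vanishing at $0$, with any Euclidean norm. We will define moved points $X(q)$ that depend continuously on $q\in\Qscr$. They give linear functionals
$$\Lambda_q(\tilde q)=\sum_{w\in X(q)}\tilde q(w)-\sum_{w\in\Wscr_1\cup\Wscr_2}\tilde q(w)$$
on $\Qscr$. If $\Lambda_q(q)>0$ for all $q$ on a sphere centred at $0$, then Brouwer's theorem gives a $q$ with $\Lambda_q=0$. For this $q$, the multiset $X=\Wscr_0\cup X(q)$ satisfies \eqref{eq:mom}.

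\smallskip\noindent\emph{Case $\kappa=0$.} Take $\Wscr_0=\emptyset$. Obtain $X(q)$ by moving $\Wscr_1$ for unit time along $\dot w=w(2-w)q'(w)$. The points stay in $(0,2)$, so \eqref{eq:nores} holds. The function $q$ does not decrease along this flow, and so $\Lambda_{\tau q}(q)$ is nondecreasing in $\tau\ge0$. By compactness of the unit sphere, it suffices to show that its limit as $\tau\to\infty$ is positive for each $q\ne0$.

Let $A=\max_{[0,\varepsilon\delta]}|q'|>0$, and consider the trigonometric polynomial
$$R(\psi)=q'(\sin^2\psi)\,\cos^{2m}\psi\ \frac{\sin m\psi}{m\sin\psi}$$
of degree at most $5m$. For small $\varepsilon$ we have $\|R\|_\infty\ge A/2$. The maximum of $|R|$ is attained at some $\psi_*\in[0,\pi/2]$. Since $R$ has a zero of order at least $2m$ at $\pi/2$, Taylor's formula and Bernstein's inequality give
$$1\le\frac{(5m(\pi/2-\psi_*))^{2m}}{(2m)!}\le\Big(\frac{5e}2(\pi/2-\psi_*)\Big)^{2m}.$$
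Hence $\psi_*\le\pi/2-1/7$. Bernstein's inequality also gives $|R|\ge A/4$ on $[\psi_*+\frac1{20m},\psi_*+\frac1{10m}]$.

Let $I$ be the image of this interval under $\sin^2$, and put $\xi=\psi_*+1/m$. Then $|I|\asymp\xi/m$, the points of $I$ are $\asymp\xi^2$, and $|q'|\ge cAm\xi$ on $I$. For small $\varepsilon$, $I\subset(\varepsilon\delta,1)$. If $L$ is large, \eqref{eq:count} shows that each half of $I$ contains at least $cL/\xi^2$ points of $\Wscr_1$. The points in the half where $q$ is smaller eventually cross the other half, and each of them raises its value of $q$ by at least $cA\xi^2$. No point lowers its value. Using \eqref{eq:tail} for $\Wscr_2$, we get
$$\lim_{\tau\to\infty}\Lambda_{\tau q}(q)\ge cLA-CLA\sqrt\varepsilon,$$
which is positive for small $\varepsilon$.

\smallskip\noindent\emph{Case $\kappa>0$.} For $t\in\Tscr$, the interval $(t/2,t]$ contains at least $Jt^{-1/2}/3$ points of $\Wscr$. Put $2\lceil\eta Jt^{-1/2}\rceil$ of them into $\Wscr_1$. For $\eta\le1/24$, $\varepsilon\le1/2$ and $m\gg1$, at least half remain in $\Wscr_0$. Write $\#\Wscr_1=2N$.

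Let $\nu$ be the sum of the harmonic measures of $D_\kappa$ at the points of $\Wscr_1$, restricted to $\Gamma$. It has mass $N$, has no atoms, and charges every subarc. If $F$ is harmonic in $D_\kappa$, continuous on its closure and invariant under conjugation, then
\begin{equation}\label{eq:bal}
\sum_{w\in\Wscr_1}F(w)=2\int_\Gamma F\dd\nu.
\end{equation}
For $q\in\Qscr$ let $F_q=\re q-c_q$, where $c_q$ is the unique real number with $\int\tanh F_q\dd\nu=0$. The measure $\nu_q=(1+\tanh F_q)\nu$ has mass $N$ and satisfies $\nu_q\le2\nu$. For $1\le j\le N$, let $w_j\in\Gamma$ be the point where its distribution function equals $j-\frac12$. These points depend continuously on $q$. Let $X(q)$ consist of the $w_j$ and their conjugates. Integration by parts gives, for continuous $F$ of bounded variation,
\begin{equation}\label{eq:koksma}
\Big|\sum_jF(w_j)-\int F\dd\nu_q\Big|\le\tfrac12\operatorname{Var}_\Gamma F.
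\end{equation}

We first choose $\eta$ so that $\Wscr_0\cup X(q)$ satisfies \eqref{eq:nores} for every $q$. By symmetry we may take $y\ge1/4$. Put
$$\Psi=J\sum_{t\in\Tscr}t^{-1/2}\log\big(1+(yt)^{3/4}\big).$$
The terms with $yt<1/4$ are bounded by a geometric series, whose sum is at most $C$ times the term with the smallest $t$ such that $yt\ge1/4$. Therefore
\begin{equation}\label{eq:gain}
\sum_{w\in\Wscr_0}\log|1+iyw|\ge cJ\sum_{t\in\Tscr}\frac{\log(1+y^2t^2)}{\sqrt t}\ge c\Psi.
\end{equation}
The pair $w_j,\bar w_j$ contributes the factor $|1+y^2w_j^2|$ to \eqref{eq:nores}. Let $F^\pm(w)=\log^\pm|1+y^2w^2|$. The function $F^+-F^-$ is harmonic near $\overline{D_\kappa}$ and nonnegative on $\Wscr_1$, so $\int F^-\dd\nu\le\int F^+\dd\nu$ by \eqref{eq:bal}. On $\overline{D_\kappa}$ we have $|w|^{3/4}\le C\re w^{3/4}$, and so $F^+(w)\le C\log(1+y^{3/4}\re w^{3/4})$. Jensen's inequality for each harmonic measure then gives
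$$\int F^-\dd\nu\le C\sum_{w\in\Wscr_1}\log\big(1+(yw)^{3/4}\big)\le C\eta\Psi.$$
Since $\re(1/w)\ge1/2$ on $\Gamma\setminus\{0\}$, we have $|1\pm iyw|\ge\max(|w|/2,1-y|w|)$ on $\Gamma$. Hence $F^-\le C\log(2+y)$ there. The function $|1+y^2w^2|^2$ is a polynomial of degree $4$ on the segment and a trigonometric polynomial of degree $2$ on the arc. So $F^-$ has a bounded number of monotone pieces, and $\operatorname{Var}_\Gamma F^-\le C\log(2+y)\le C\Psi/J$. By \eqref{eq:koksma} and $\nu_q\le2\nu$,
$$\sum_jF^-(w_j)\le C(\eta+1/J)\Psi.$$
In view of \eqref{eq:gain}, we can fix $\eta$ so small that \eqref{eq:nores} holds for $m\gg1$.

We next estimate $\Lambda_q(q)$ for $q\ne0$. Let $G$ be the harmonic extension of $|F_q|$ from $\partial D_\kappa$. By \eqref{eq:bal} and Harnack's inequality,
$$S:=2\int|F_q|\dd\nu=\sum_{w\in\Wscr_1}G(w)\ge c\eta J\sum_{t\in\Tscr}\frac{G(t)}{\sqrt t}.$$
Lemma \ref{lm:markov}, applied to $q-c_q$, and \eqref{eq:tail} give
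$$\operatorname{Var}_\Gamma\re q\le\frac{CS}{\eta L},\qquad\sum_{w\in\Wscr_2}|q(w)|\le\frac{C\sqrt\varepsilon\,S}\eta.$$
Fix $L$ and $\varepsilon$ so that both bounds are at most $S/4$. Since $\tau\tanh\tau\ge|\tau|-1$,
$$2\int\re q\dd\nu_q-\sum_{w\in\Wscr_1}q(w)=2\int F_q\tanh F_q\dd\nu\ge S-2N.$$
With \eqref{eq:koksma} this yields $\Lambda_q(q)\ge S/2-2N$. Finally, $S/2\ge\min_{a\in\mathbb R}\int|\re q-a|\dd\nu$, and the right side is a norm on $\Qscr$. So $\Lambda_q(q)>0$ on a large sphere.
\end{proof}

\section{Convergence results}\label{sec4}

We begin with the lower bound. For $\kappa=1/2$ it applies to every scheme of the form \eqref{eq:scheme}, stable or not.

\begin{theorem}\label{th:lower}
Consider \eqref{eq:pide}--\eqref{eq:bc} under the assumptions of Section \ref{sec2}, and let $0\le\kappa\le1/2$. There is a $C_*$, depending only on the PIDE, $T$ and $\kappa$, such that the following holds for each $r\ge0$, each $\omega\ge0$ and all $n\gg1$. Every scheme of order $n$ with spectrum in $\Sscr(\kappa,\omega)$ satisfies
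\begin{equation}\label{eq:lower}
E_r\ge\exp\big(-C_*n^{1/(2-\kappa)}\big).
\end{equation}
For $\kappa=1/2$ the hypothesis on the spectrum can be omitted, so every scheme satisfies $E_r\ge\exp(-C_*n^{2/3})$.
\end{theorem}

\begin{proof}
Let $C_*\ge C_0$ and $\gamma=1/(2-\kappa)$. Take $K$ and $s_0$ from Lemma \ref{lm:freq}, and suppose that $E_r\le e^{-K}$ for some $n\gg1$. The constants $c$ and $C$ below do not depend on $C_*$. Let $\Omega$ be the image of the half-disc $\{\re Z>0,\ |Z|<K\}$ under the conformal map
$$s(Z)=s_0(Z+\tfrac12)^{2-2\kappa},$$
and define
$$F_1=p'/p+n^{-2},\qquad F_2=\Delta'/\Delta+n^{-2}.$$

We claim that $F_1$ and $F_2$ are holomorphic in $\Omega$ and omit $(-\infty,0]$. Enlarge $\omega$ so that $\Sscr=\Sscr(\kappa,\omega)$ contains the zeros of $\Delta$. The function $\re s^{1/(2-2\kappa)}$ is uniformly continuous on the plane and nonpositive on $\Sscr(\kappa,0)$. It is therefore bounded above on $\Sscr$, while on $\Omega$ it exceeds $\frac12s_0^{1/(2-2\kappa)}$. So $\Omega$ and $\Sscr$ are disjoint for $n\gg1$. The set $\Sscr$ is closed, convex and invariant under translation to the left. Hence for each $s\in\Omega$ there is a unimodular $a$ with $\re a\ge0$ and $\re(\bar a(s-\zeta))>0$ for all $\zeta\in\Sscr$. Then $\re(a/(s-\zeta))>0$ as well. Summing over the zeros gives $\re(aF_2(s))>0$, so $F_2(s)\notin(-\infty,0]$. The same argument applies to $F_1$ if the zeros of $p$ lie in $\Sscr$.

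If $\kappa=1/2$ and nothing is assumed about the spectrum, we use the last claim of Lemma \ref{lm:freq}. Now $s_0$ is of order $n^{4/3}$, so each zero $\zeta$ of $p$ has $\re\zeta\le s_0/2$ or $|\zeta|>n^4$. On $\Omega$ we have $\re s>s_0/2$ and $|s|\le n^4/2$. Hence $\re(p'/p)\ge-2n^{-3}$ and $\re F_1>0$ there. This proves the claim.

It follows that $\log F_1-\log F_2$ is holomorphic in $\Omega$, with imaginary part in $(-2\pi,2\pi)$. So
$$W(Z)=\tanh\tfrac18\big(\log F_1(s(Z))-\log F_2(s(Z))\big)$$
is holomorphic in the half-disc, and $|W|<1$. If $|Z-\frac12|\le\frac1{10}$, then $|s-s_0|\le s_0/4$. There \eqref{eq:close} and Cauchy's estimate give $|F_1-F_2|\le Ce^{-K/2}/s_0$, and \eqref{eq:logder} gives $\re F_2\ge c/\sqrt{s_0}$. Thus $|W|\le e^{-K/2}$ on this small disc.

The Green function of the half-disc with pole $\frac12$ is
$${\cal G}(Z)=\log\Big|\frac{Z+\frac12}{Z-\frac12}\Big|-\log\Big|\frac{2K^2+Z}{2K^2-Z}\Big|.$$
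It is at most $\log11<3$ on the boundary of the small disc, and ${\cal G}(K/2)\ge1/K$. The maximum principle gives $\log|W|\le-K{\cal G}/6$ outside the small disc. In particular $|W(K/2)|\le e^{-1/6}$. So, at $s_*=s(K/2)$, the difference $\log F_1-\log F_2$ is bounded by an absolute constant. By \eqref{eq:logder},
$$|F_1(s_*)|\ge c|F_2(s_*)|\ge c/\sqrt{s_*}.$$
On the other hand, $\Omega$ contains a disc of radius $cs_*$ around $s_*$, and the $n$ zeros of $p$ lie outside $\Omega$. So $|F_1(s_*)|\le Cn/s_*+n^{-2}$. Since $\sqrt{s_*}\asymp K^{2-\kappa}=C_*^{2-\kappa}n$, the two estimates give
$$c\le CC_*^{-(2-\kappa)}+CC_*^{2-\kappa}/n.$$
This is false if $C_*$ is large and $n\gg1$.
\end{proof}

The worst input in Theorem \ref{th:lower} may depend on $n$. The barrier is also met by a single input of the kind used in \cite[Cor.~4.2]{ChNa}.

\begin{corollary}\label{cor:fixed}
For each $n$ take a scheme of order $n$, with first state $v_{n,1}$. Assume that $\kappa=1/2$, or that all the spectra lie in one set $\Sscr(\kappa,\omega)$. Then there is an $f\in\Fscr$ such that, for infinitely many $n$,
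$$\|u(0,\cdot)-v_{n,1}\|_{C[0,T]}\ge\exp\big(-2C_*n^{1/(2-\kappa)}\big).$$
\end{corollary}

\begin{proof}
Otherwise the continuous linear maps $f\mapsto\exp(2C_*n^{1/(2-\kappa)})(u(0,\cdot)-v_{n,1})$ are pointwise bounded on $\Fscr$. By the Banach--Steinhaus theorem they are uniformly bounded with respect to one of the norms $\|\cdot\|_{C^r[0,T]}$. This contradicts \eqref{eq:lower}.
\end{proof}

We now show that the exponents in Theorem \ref{th:lower} are attained, even for a weaker norm on the input.

\begin{theorem}\label{th:upper}
Consider \eqref{eq:pide}--\eqref{eq:bc} under the assumptions of Section \ref{sec2}, and let $0\le\kappa\le1/2$. There are $c,\omega>0$ and, for each $n\gg1$, a scheme of order $n$ whose matrix $P$ is normal with spectrum in $\Sscr(\kappa,\omega)$, such that for all $f\in\Fscr$
\begin{equation}\label{eq:upper}
\|u(0,\cdot)-v_1\|_{C[0,T]}\le\exp\big(-cn^{1/(2-\kappa)}\big)\|f\|_{L^1(0,T)}.
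\end{equation}
For $\kappa<1/2$ these schemes satisfy \eqref{eq:analytic}. If $\kappa=0$ and the PIDE has real spectrum, as it does when $\varphi=0$, then $P$ can be taken symmetric and tridiagonal with positive off-diagonal entries.
\end{theorem}

\begin{proof}
Take $L$ and $X$ from Proposition \ref{pr:moments}, and let
$$\Delta_0(s)=\Delta(\omega_0)\prod_{|\mu_j|<\rho}(1+s/\mu_j).$$
By \eqref{eq:prod}, $\Delta(\omega_0+s)=\Delta_0(s)\prod_{w\in\Wscr}(1+sw/\rho)$. Define the real polynomial $p$ by
$$p(\omega_0+s)=\Delta_0(s)\prod_{w\in X}(1+sw/\rho).$$
Its degree is at most $C_2m^{2-\kappa}$ for a constant $C_2$. Each of its zeros is a zero of $\Delta$ or has the form $\omega_0-\rho/w$ with $w\in X$. So they all lie in $\Sscr(\kappa,\omega)$, with $\omega$ independent of $m$, and to the left of $\re s=\omega_0$.

Let $s=i\rho y$ with $y$ real. Factors $1+s/\mu$ with $\mu>0$ have modulus at least $1$, and only finitely many $\mu_j$ are not real. Hence $|\Delta_0(s)|\ge c(1+|s|)^2$. If $|y|\le1/4$, we expand the logarithms of the two products and use \eqref{eq:mom} and \eqref{eq:tail}. This gives
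$$\Big|\log\frac{p(\omega_0+s)}{\Delta(\omega_0+s)}\Big|\le(\#X+CJ)\sum_{k>m}2^{-k}\le e^{-cm}.$$
If $|y|\ge1/4$, then at least $cJ$ further factors of $\Delta_0$, those with $\rho/4\le\mu_j<\rho$, have modulus at least $\sqrt{17}/4$. With \eqref{eq:nores}, this shows that $|p(\omega_0+s)|$ and $|\Delta(\omega_0+s)|$ are both at least $ce^{cm}(1+|s|)^2$. The two ranges together give
\begin{equation}\label{eq:L1}
\int_{\re s=\omega_0}\Big|\frac1{p(s)}-\frac1{\Delta(s)}\Big|\,|{\rm d}s|\le Ce^{-cm}.
\end{equation}

Given $n$, take the largest $m$ with $C_2m^{2-\kappa}\le n$. Raise the degree to $n$ with factors $1+(s-\omega_0)/\mu$, where $\mu$ is large. Then make the zeros simple by small shifts to the left that respect conjugation. By dominated convergence, \eqref{eq:L1} still holds with $2C$ in place of $C$. Lemma \ref{lm:real} provides the scheme. By Laplace inversion its impulse response differs from $g$ by at most $Ce^{-cm}$ on $[0,T]$, which gives \eqref{eq:upper}. If $\kappa=0$ and all the $\zeta_j$ are real, then so are the zeros of $p$, and the last part of Lemma \ref{lm:real} applies.
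\end{proof}

Finally, we check that the lower bound is caused by the choice of $v_1$ as the output, and not by the order alone.

\begin{proposition}\label{pr:free}
For $n\gg1$ there are a scheme of order $n$, whose spectrum is $\{\zeta_1,\dots,\zeta_n\}$, and a vector $a\in\mathbb R^n$ such that $\|u(0,\cdot)-a^\top v\|_{C[0,T]}\le e^{-cn}\|f\|_{L^1(0,T)}$ for all $f\in\Fscr$.
\end{proposition}

\begin{proof}
Let $p(\omega_0+s)=\Delta(\omega_0)\prod_{j\le n}(1+s/\mu_j)$ and $F(s)=\prod_{j>n}(1+s/\mu_j)^{-1}$, and put $\rho=\mu_{n+1}$. For $\varepsilon\le1/2$ we have $|F|\le e^{C_3\varepsilon n}$ on $|s|\le\varepsilon\rho$, with $C_3$ independent of $\varepsilon$. Let $Q$ be the Taylor polynomial of $F$ of degree $\lfloor\varepsilon n\rfloor$. Since $\hat v_j/\hat v_1$ has degree $j-1$, some output $a^\top v$ has transfer function $Q(s-\omega_0)/p(s)$.

Let $s=i\rho y$ and $y_0=\varepsilon e^{-C_3-1}$. Cauchy's estimates give $|Q-F|\le2e^{-\varepsilon n}$ for $|y|\le y_0$, where $|p(\omega_0+s)|\ge c$. For $|y|\ge y_0$ they give
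$$|Q(s)|\le e^{C_3\varepsilon n}(1+|y|/\varepsilon)^{\varepsilon n}\le(1+\sqrt{|y|})^{C\sqrt\varepsilon\,n}.$$
In this range $|F|\le1$, and Lemma \ref{lm:Delta} gives $|p(\omega_0+s)|\ge(1+\sqrt{|y|})^{cn}$ for $n\gg1$. Here $c$ and $C$ do not depend on $\varepsilon$. For a small fixed $\varepsilon$, the integral of $|Q(s)-F(s)|/|p(\omega_0+s)|$ over the imaginary axis is therefore exponentially small in $n$. Laplace inversion completes the proof.
\end{proof}

\section{Examples}\label{sec5}

\noindent{\bf Example 1.} Consider a scheme with $P=A+\tilde\Phi$, where $A$ is tridiagonal with positive off-diagonal entries and $\tilde\Phi$ is lower triangular. This form results from three-point differences on a possibly nonuniform grid, together with a quadrature rule for the Volterra term. The matrix $A$ is self-adjoint for the weights $d_j$ given by $d_1=1$ and $d_{j+1}/d_j=A_{j,j+1}/A_{j+1,j}$. Suppose that the eigenvalues of $A$ are bounded above, and the weighted norm of $\tilde\Phi$ is bounded, uniformly in $n$. Then the spectra lie in a fixed set $\Sscr(0,\omega)$, and Theorem \ref{th:lower} gives $E_r\ge\exp(-C_*\sqrt n)$ for $n\gg1$.

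The scheme of \cite{ChNa} is of this kind for $n\gg1$. With $h=1/(n+1)$, its interior rows give
$$\frac{d_{j+1}}{d_j}=\frac{\theta(jh)}{\theta(jh+h)-h\sigma(jh+h)},$$
and the two boundary rows add factors that stay away from $0$ and $\infty$. So the weights are bounded above and below uniformly in $n$. The required bounds on $A$ and $\tilde\Phi$ then follow from the estimates for $e^{A_nt}$ and $\Phi_n$ in \cite[Sec.~III]{ChNa}.

\smallskip\noindent{\bf Example 2.} Take $\theta=1$, $\sigma=\lambda=\varphi=0$, $\alpha_0=\beta_1=1$ and $\beta_0=\alpha_1=0$. Then $\Delta(s)=\cosh\sqrt s=\sum_ks^k/(2k)!$. For $n=2$ the scheme of \cite{ChNa} has $p(s)=1+4s/9+s^2/54$. The three-point scheme
$$P=\begin{bmatrix}-6&2\sqrt3\\2\sqrt3&-6\end{bmatrix},\qquad b=4\sqrt3$$
has $p(s)=1+s/2+s^2/24$, the Taylor polynomial of $\Delta$. This cannot be repeated for $n=3$, because the cubic Taylor polynomial is strictly increasing and so has nonreal zeros. Every Taylor polynomial can still be realized in the form \eqref{eq:scheme}, and this amounts to truncating the flatness series in \cite{LMR}. These polynomials converge to $\Delta$ faster than exponentially on compact sets. By Theorem \ref{th:lower}, the error of the resulting schemes on $[0,T]$ is nevertheless at least $\exp(-C_*n^{2/3})$ for $n\gg1$.

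\end{document}
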